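\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\e}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}_1}
\newcommand{\me}{\mathrm{me}_1}
\newcommand{\dc}{d_{conc}}

\title{An elementary approach to Pestov's sampling theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a three-paragraph proof of Pestov's theorem that a large i.i.d.\ sample
of a totally bounded metric space with measure is, with high confidence, close
to that space in Gromov's observable distance. If $N$ open balls of radius
$\e/2$ cover the space, then a sample of size $n$ is at a distance $<\e$ with
confidence at least $1-2^Ne^{-n\e^2/2}$. The proof uses no empirical process
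theory, no coupling theorem and no auxiliary distance between spaces. The
original sample bound needs one correction: its entropy integral must be
squared, and we show that no smaller power works with an absolute constant. Our
estimate implies the corrected bound with constant $4$. For closed Riemannian
manifolds it also implies the unsquared bound, with a constant depending on the
manifold.
\end{abstract}

\section{Introduction}

A notion of intrinsic dimension is of little use unless it can be read off a
sample. In the axiomatic theory of Pestov \cite{pestov}, dimension is required
to be continuous in Gromov's distance $\dc$ between metric spaces with measure.
The matter is thus reduced to the sampling theorem, the central result of that
paper (Theorem 6; we refer throughout to the arXiv version).

For a totally bounded metric space $\Omega$, let $N(\Omega,r)$ be the least
number of open balls of radius $r$ covering it, and put
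\[
I(\e)=\int_{\e^2/8}^{4}
\sqrt{N\Bigl(\Omega,\frac u4\Bigr)\log\Bigl(\frac 4u+1\Bigr)}\,du .
\]
The theorem concerns a space $\Omega$ of diameter one carrying a non-atomic
probability measure. It asserts that a random sample $X$ satisfies
$\dc(\Omega,X)<\e$ with confidence $>1-\delta$ as soon as its size is
\begin{equation}\label{eq:size}
n\geq \frac{C}{\e^4}\max\Bigl\{\log\frac2\delta,\ I(\e)^p\Bigr\},
\end{equation}
with $C$ an absolute constant. The statement is printed with $p=1$, and in this
form it is false. The exponent appears to be a misprint: the Rademacher estimate
behind it contains the entropy integral divided by $\sqrt n$, which leads to
$p=2$.

This note has three goals.
\begin{enumerate}
\item To bound $\dc(\Omega,X)$ directly from the definition, using a single
covering number.
\item To deduce the sampling theorem with $p=2$ for all the spaces in question,
and with $p=1$ for closed Riemannian manifolds, where $C$ may depend on the
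manifold.
\item To show that nothing has been lost: with an absolute $C$, the statement
fails for every $p<2$.
\end{enumerate}

The idea is to cut $\Omega$ into small cells and to let every sample point take
mass $1/n$ from its own cell while the supply lasts. The mass left over equals
the sampling error of a \emph{single set}, and this set is a union of cells. So
one has to control finitely many coin-tossing experiments, and never a class of
Lipschitz functions.

The ingredients are classical. Partitions were used to study empirical measures
by Dudley \cite{dudley}, and the arguments nearest to ours, made for other
distances, are those of Gadgil and Krishnapur \cite{gk} and of Guibas, M\'erigot
and Morozov \cite{gmm}. The simplification consists in allotting the mass on the
parameter interval itself, where this produces exactly the map that the
definition of $\dc$ asks for.

Section \ref{s:gromov} fixes the definitions. Goal (1) is met in Section
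\ref{s:sampling}, and goals (2) and (3) in Section \ref{s:integral}. In Section
\ref{s:comparison} we compare the proof with the other available routes.

\section{Gromov's distance}\label{s:gromov}

\subsection{Spaces with metric and measure}

An \emph{$mm$-space} $(\Omega,d,\mu)$ is a metric space with a Borel probability
measure. Its \emph{features} are the real $1$-Lipschitz functions; they form the
set $\Lip(\Omega)$. A \emph{parametrization} of $\Omega$ is a Borel map
$\phi\colon[0,1]\to\Omega$ sending the Lebesgue measure $\lambda$ to $\mu$. As in
\cite{pestov}, all $mm$-spaces are understood to have a parametrization, since
otherwise $\dc$ is not defined. This is automatic for complete separable spaces.

A \emph{sample of size $n$} is the set $X=\{x_1,\dots,x_n\}$, where the $x_i$ are
independent with law $\mu$. It carries the metric $d$ and the empirical measure
$\mu_n(A)=\frac1n\sharp\{i\colon x_i\in A\}$. If $\mu$ is non-atomic, the $x_i$
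are almost surely distinct, and $\mu_n$ is the normalized counting measure. A
statement holds \emph{with confidence} $c$ if it holds on an event of
probability $c$. Logarithms are natural.

\subsection{Definition}

For measurable functions $u,v$ on $[0,1]$, let
\[
\me(u,v)=\inf\bigl\{\eta>0\colon \lambda\{|u-v|>\eta\}<\eta\bigr\}.
\]
Gromov's distance $\dc(\Omega,Y)$ \cite{gromov} is the infimum, over
parametrizations $\phi$ of $\Omega$ and $\psi$ of $Y$, of the Hausdorff distance
with respect to $\me$ between the sets
\[
\{f\circ\phi\colon f\in\Lip(\Omega)\}\quad\text{and}\quad
\{g\circ\psi\colon g\in\Lip(Y)\}.
\]
It never exceeds one.

We will use the fact that a Borel set $E\subseteq[0,1]$ has Borel subsets of
every measure between $0$ and $\lambda(E)$. Indeed, $\lambda(E\cap[0,t])$ is
continuous in $t$.

\section{Sampling}\label{s:sampling}

The following result makes no assumption on the diameter or on atoms.

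\begin{theorem}\label{th:main}
Let $(\Omega,d,\mu)$ be a totally bounded $mm$-space, let $\e>0$, and put
$N=N(\Omega,\e/2)$. A sample $X$ of size $n$ satisfies
\[
\dc(\Omega,X)<\e
\]
with confidence at least $1-2^Ne^{-n\e^2/2}$.
\end{theorem}

\begin{proof}
Cover $\Omega$ by $N$ open balls of radius $\e/2$ and remove from each ball the
preceding ones. This partitions $\Omega$ into $N$ Borel \emph{cells}, and two
points of the same cell are at a distance $<\e$. For a fixed union $B$ of cells,
the variables $Z_i=\mu(B)-\mathbf 1_B(x_i)$ are independent, have mean zero and
lie in $[-1,1]$. By convexity,
$\mathbb E\,e^{\e Z_i}\leq\cosh\e\leq e^{\e^2/2}$, and so Markov's inequality
gives $P[\sum_i Z_i\geq n\e]\leq e^{-n\e^2/2}$. Hence, with probability at least
$1-2^Ne^{-n\e^2/2}$,
\begin{equation}\label{eq:unions}
\mu(B)-\mu_n(B)<\e\quad\text{for every union $B$ of cells.}
\end{equation}

Fix such a sample and any parametrization $\phi$ of $\Omega$. For $i=1,\dots,n$
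in turn, let $A$ be the cell of $x_i$ and consider the part of $\phi^{-1}(A)$ not
yet allotted. Allot to $i$ a Borel subset of it of measure $1/n$, or all of it if
less than $1/n$ remains. Let $R\subseteq[0,1]$ be what is left at the end, and
let $B$ be the union of the cells meeting $\phi(R)$. These cells never ran out,
so $R$ is the set $\phi^{-1}(B)$ with one full share of $1/n$ removed for each
$i$ with $x_i\in B$. Thus
\[
\lambda(R)=\mu(B)-\mu_n(B)<\e .
\]
The shortfalls of the $n$ shares add up to $\lambda(R)$, so we can divide $R$
among them to bring each to measure $1/n$. Put $\psi=x_i$ on the $i$-th share.
Then $\psi$ parametrizes $X$, and for $t\notin R$ the points $\phi(t)$ and
$\psi(t)$ lie in the same cell.

The function $h(t)=d(\phi(t),\psi(t))$ therefore satisfies
$\lambda\{h\geq\e\}<\e$. By continuity of measure, $\lambda\{h>\eta\}<\eta$ for
some $\eta\in(0,\e)$. Every $f\in\Lip(\Omega)$ has
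$|f\circ\phi-f\circ\psi|\leq h$, whence
\[
\me\bigl(f\circ\phi,\ f|_X\circ\psi\bigr)\leq\eta .
\]
Finally, the restrictions $f|_X$ are precisely the features of $X$, because
$g\in\Lip(X)$ is the restriction of the $1$-Lipschitz function
$y\mapsto\min_i\bigl(g(x_i)+d(x_i,y)\bigr)$. So $\dc(\Omega,X)\leq\eta<\e$.
\end{proof}

\section{The entropy integral}\label{s:integral}

\subsection{Recovering the original bound}

Condition (\ref{eq:size}) is only of interest for $\e,\delta\leq1$, as otherwise
the conclusion is trivial.

\begin{corollary}\label{c:pestov}
Let $(\Omega,d,\mu)$ be a totally bounded $mm$-space, and let $0<\e,\delta\leq1$.
A sample $X$ whose size satisfies {\rm(\ref{eq:size})} has $\dc(\Omega,X)<\e$
with confidence $>1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(a)] $p=2$ and $C=4$;
\item[(b)] $p=1$ and $C=4K$, where $K\geq1$ is such that
$N(\Omega,\e/2)\leq K\sqrt{N(\Omega,\e^2/4)}$.
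\end{enumerate}
\end{corollary}

\begin{proof}
Write $N=N(\Omega,\e/2)$. Integrating only over $[\e,2\e]$ in case (a), and only
over $[\e^2/8,\e^2]$ in case (b), we get respectively
\[
I(\e)^2\geq\e^2N\log3\geq\e^2N,\qquad
K\,I(\e)\geq\tfrac78\,\e^2N\sqrt{\log5}\geq\e^2N .
\]
In both cases $n\e^2/2\geq2\max\{\log(2/\delta),N\}\geq N+\log(2/\delta)$. Hence
$2^Ne^{-n\e^2/2}<\delta$, and Theorem \ref{th:main} applies.
\end{proof}

Part (a) is Pestov's theorem with the exponent corrected. Part (b) covers the
spaces for which that theorem was designed. Suppose that
\begin{equation}\label{eq:regular}
ar^{-m}\leq N(\Omega,r)\leq br^{-m}\qquad(0<r\leq1)
\end{equation}
for some $a,b>0$, as is the case for a closed Riemannian manifold of dimension
$m$. Then $N(\Omega,r)\leq(b/\sqrt a)\sqrt{N(\Omega,r^2)}$, and
$K=\max\{1,b/\sqrt a\}$ serves for all $\e$ at once.

\subsection{The square is necessary}

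This subsection plays no role in the proofs above. Let
$\Omega_k=\{1,\dots,k\}\times[0,1]$ consist of $k$ unit segments, each with its
usual metric, points of different segments being at distance one. With the
uniform measure, $\Omega_k$ is a compact non-atomic $mm$-space of diameter one.

\begin{proposition}\label{p:lower}
Every $mm$-space $Y$ with at most $n$ points satisfies
\[
\dc(\Omega_k,Y)\geq\tfrac12\bigl(1-\sqrt{n/k}\bigr).
\]
\end{proposition}

\begin{proof}
We may assume that $\dc(\Omega_k,Y)<1/2$. Take any $\e$ with
$\dc(\Omega_k,Y)<\e<1/2$, and parametrizations $\phi,\psi$ for which the
Hausdorff distance is $<\e$. Let $w_{jy}$ be the measure of the set of $t$ such
that $\phi(t)$ lies in the $j$-th segment and $\psi(t)=y$. These numbers are at
most $1/k$ and add up to one.

For $s\in\{-1,1\}^k$, the function $f$ equal to $s_j/2$ on the $j$-th segment is
a feature of $\Omega_k$. So there is a function $g$ on $Y$ with
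$|f\circ\phi-g\circ\psi|<1/2$ outside a set of measure $<\e$. Outside that set
the two functions have the same sign, and consequently
\[
1-2\e\leq\sum_{j,y}w_{jy}\,s_j\operatorname{sgn}g(y)
\leq\sum_y\Bigl|\sum_j s_jw_{jy}\Bigr| .
\]
Average over all $s$ and use the Cauchy--Schwarz inequality twice:
\[
1-2\e\leq\sum_y\Bigl(\sum_jw_{jy}^2\Bigr)^{1/2}
\leq\Bigl(n\sum_{j,y}w_{jy}^2\Bigr)^{1/2}\leq\sqrt{n/k}.
\]
It remains to let $\e$ decrease to $\dc(\Omega_k,Y)$.
\end{proof}

\begin{corollary}
For $0<p<2$, no absolute constant $C$ makes condition {\rm(\ref{eq:size})}
sufficient, even for compact non-atomic $mm$-spaces of diameter one.
\end{corollary}

\begin{proof}
Take $\Omega=\Omega_k$, $\e=1/4$ and $\delta=1/2$. Since
$N(\Omega_k,r)\leq k(1+1/r)$, we have $I(1/4)=O(\sqrt k)$. Whatever $C$ is, for
large $k$ condition (\ref{eq:size}) is met by some $n\leq k/4$. By Proposition
\ref{p:lower}, every sample of that size has $\dc(\Omega_k,X)\geq1/4$.
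\end{proof}

\section{Comparison to other approaches}\label{s:comparison}

\subsection{The original argument}

The proof in \cite{pestov} rests on the entropy bound of von Luxburg and Bousquet
\cite{vlb} for Rademacher averages of Lipschitz functions, and on a uniform
deviation inequality from \cite{mendelson}. These are applied to the features of
$\Omega$, and also to the features of $X$ pulled back along a measure-preserving
map $\pi\colon\Omega\to X$, of which it is only required that it fix the sample
points.

This requirement is too weak. As $X$ is a null set, any measure-preserving map
can be altered to satisfy it. On $\Omega=[0,1]$ one may start from the
order-reversing map, and then for $f(t)=t$ the $L^1$-distance between $f$ and
$f\circ\pi$ tends to $1/2$ as $n\to\infty$. So the map has to be constructed.
This is what the second paragraph of our proof does, and once it is done, the
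capacity estimates are no longer needed.

\subsection{The route through the Prokhorov distance}

The shortest proof we can assemble from published results runs as follows. One
first bounds the Prokhorov distance $d_P(\mu,\mu_n)$ by means of a partition, as
in \cite{dudley}, and a multinomial deviation inequality. One then passes through
Gromov's box distance $\Box$, using the inequalities
\[
\dc(\Omega,X)\leq\Box(\Omega,X)\leq2\,d_P(\mu,\mu_n),
\]
valid for complete separable spaces \cite{shioya,lohr}. The second of them is
proved by taking a coupling from Strassen's theorem \cite{strassen} and then
parametrizing this measure on $\Omega\times\Omega$.

Our first paragraph is the probabilistic step of that route, written out in
full. The other two paragraphs replace everything else: Strassen's theorem, the
parametrization of a coupling, both intermediate distances and both comparison
inequalities. The factor $2$ disappears as well.

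\subsection{Some other approaches, and sources}

\begin{itemize}
\item Gadgil and Krishnapur \cite[Sect.~5]{gk} prove a qualitative sampling
theorem for a distance of Gromov--Prokhorov type. They move both measures to a
finite net and join three couplings by the triangle inequality.

\item Guibas, M\'erigot and Morozov \cite[Theorem~3]{gmm} bound a Wasserstein
distance by filling sites until they are full and distributing the rest
arbitrarily. Our allotment is the same device, a form of the usual maximal
coupling. They estimate the sites one at a time, so the square of their number
enters the sample size.

\item One can also combine Wasserstein estimates, such as those of \cite{wb},
with the inequality $\dc\leq\sqrt{d_{mass}}$ of \cite[Proposition~5]{pestov},
where $d_{mass}$ is the mass transportation distance. This requires
transportation accuracy $\e^2$, and again a passage from couplings to
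parametrizations. That passage is treated systematically by Nakajima
\cite{nakajima}.

\item The union bound leading to (\ref{eq:unions}) is the standard proof of the
Bretagnolle--Huber--Carol inequality \cite[Proposition~A.6.6]{vdvw}. The
exponential estimate in it is a weak form of Hoeffding's \cite{hoeffding}, whose
full form improves $e^{-n\e^2/2}$ to $e^{-2n\e^2}$ in Theorem \ref{th:main}. The
extension formula is McShane's \cite{mcshane}. The averaging over signs in
Proposition \ref{p:lower} is the easy half of Khintchine's inequality.
\end{itemize}

\section{Discussion}

By Theorem \ref{th:main}, a totally bounded $mm$-space is approximated to within
$\e$, with confidence at least $1-\delta$, by a sample of size
\[
n\geq\frac{2}{\e^2}\Bigl(N(\Omega,\e/2)\log2+\log\frac1\delta\Bigr).
\]
Compared with (\ref{eq:size}), the price of confidence drops from $\e^{-4}$ to
$\e^{-2}$, and the geometry below the scale $\e/2$ plays no role. Under
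(\ref{eq:regular}) with $m>2$ and $\delta$ fixed, the size is of order
$\e^{-m-2}$, against $\e^{-2m}\log(1/\e)$ for (\ref{eq:size}) with $p=2$.
Proposition \ref{p:lower} shows that at $\e=1/4$ the linear dependence on the
covering number cannot be improved in general.

The class of all Lipschitz functions is very large, but its size does not have
to be estimated in order to prove the sampling theorem. Two parametrizations that
stay close to each other on most of the interval match all the features at once.

\end{document}
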